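\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,amssymb,enumerate}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Comp}{\mathbb C}
\newcommand{\norm}[1]{\left\| #1\right\|}
\newcommand{\smin}{\sigma_{\min}}

\title[Index Detection Bounds]{Elementary Proofs of Index Detection Bounds
for Linear Matrix Pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The two main theorems of Blazhko and Wojtylak on index detection are revisited.
Their deterministic eigenvalue bound is derived, with unchanged constants, from
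one quadratic equation and the triangle inequality. Its range of validity is
corrected, and two counterexamples show that the published range is too large.
Their probabilistic bound is proved in full by differentiating a Gaussian
density, and its constant is reduced from order $n^{3/2}$ to $2n$.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

The \emph{index} of a regular pencil $\lambda E-A$ is the maximal size of its
Kronecker blocks at infinity. Under a generic perturbation of magnitude $\tau$,
a block of size $k$ splits into eigenvalues of order $\tau^{-1/k}$, see
\cite{Lid,DDM}. Blazhko and Wojtylak \cite{BW} proposed reading the index off
this growth rate, and they support the method with two theorems. The first
gives non-asymptotic bounds of order $\tau^{-1/2}$ near a pencil of index two.
Its proof passes through the reversal pencil, a Schur complement, the Woodbury
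identity, an auxiliary pencil for the squared eigenvalue, and the Bauer--Fike
theorem \cite{BF}. The second concerns random perturbations and rests on the
Gaussian regularization theorem of Banks, Kulkarni, Mukherjee and Srivastava
\cite{BKMS}. We know of no other treatment of either result. Our first question
is:
\medskip

(Q1) \emph{Do these bounds follow from first principles?}
\medskip

They do, each by a short computation. The deterministic computation also exposes
two gaps in the original argument, which raises a second question:
\medskip

(Q2) \emph{Is the deterministic bound true on the whole range stated in
\cite{BW}?}
\medskip

It is not. Theorem~1.1 of \cite{BW} is false as printed, so we prove a corrected
statement. Theorem~1.2 of \cite{BW} is proved without any restriction.

Below, $\norm{\cdot}$ is the Euclidean or spectral norm, $\norm{\cdot}_F$ is the
Frobenius norm, and $\smin$ is the least singular value, which may vanish. We
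write $\kappa_V(X)$ for the infimum of $\norm T\norm{T^{-1}}$ over all $T$ that
diagonalize $X$, with $\kappa_V(X)=\infty$ if there is no such $T$.

\subsection{Deterministic results}
We keep the hypothesis of \cite{BW}:
\begin{equation}\label{H}
\begin{gathered}
\lambda E-A\in\Comp^{n,n}[\lambda]\text{ is regular of index two},\quad E\geq0,\\
\text{and no Kronecker block at infinity has size one.}
\end{gathered}
\end{equation}
Let $E_{ij}$ and $A_{ij}$ be the blocks of $E$ and $A$ in the orthogonal
decomposition $\Comp^n=\ran E\oplus\ker E$. As in the proof in \cite{BW}, the
matrices $E_{11}$ and $K:=A_{12}A_{21}$ act on $\ran E$, so that
$e:=\smin(E_{11})>0$. For $\tau>0$ put
\[
L:=\frac1{\sqrt\tau}\sqrt{\frac{\smin(K)}{\frac32\norm{E_{11}}+2\tau}},\qquad
U:=\frac1{\sqrt\tau}\sqrt{\frac{\norm K}{e/2}},\qquad
\rho:=\frac{\norm{A_{11}}}{\tau+e/2}.
\]
We study the pencil
\begin{equation}\label{pert}
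\lambda(E+\tau I+\Delta_E)-(A+\Delta_A),\qquad
\norm{\Delta_E},\norm{\Delta_A}\leq\delta<\tau,
\end{equation}
and use the error term
\[
\gamma:=\delta\,\kappa_V\big((E+\tau I)^{-1}A\big)\,
\frac{\tau+\norm A}{\tau(\tau-\delta)}\qquad(\gamma:=0\text{ if }\delta=0).
\]

Call $\tau$ \emph{admissible} if $\lambda(E+\tau I)-A$ has an eigenvalue of
modulus greater than $\rho$, and let $\tau_0$ be the supremum of the admissible
values. Theorem~1.1 of \cite{BW} asserts that, if $\delta<e$ and
$\tau\leq\tau_0$, then \eqref{pert} is regular and has an eigenvalue $\nu$ with
\begin{equation}\label{BW}
L-\gamma\leq|\nu|\leq U+\gamma.
\end{equation}
The argument given there assumes that every $\tau<\tau_0$ is admissible. It also
uses the Bauer--Fike theorem to find a perturbed eigenvalue near a given
unperturbed one, while that theorem works in the opposite direction. Each gap
leads to a counterexample. The following statement holds instead.

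\begin{theorem}\label{main}
Assume \eqref{H}. Then the pencil \eqref{pert} is regular, all its eigenvalues
are finite, and the following hold.
\begin{enumerate}[\rm(i)]
\item Every eigenvalue $\nu$ of \eqref{pert} satisfies
\begin{equation}\label{annulus}
\min\{L,L^2/\rho\}-\gamma\leq|\nu|\leq\max\{U,\rho\}+\gamma,
\end{equation}
where the minimum means $L$ if $\rho=0$.
\item If $\tau$ is admissible, then an eigenvalue $\nu$ of largest modulus
satisfies \eqref{BW}, except possibly when
\begin{equation}\label{window}
0<L<\rho<L+(2n-2)\gamma.
\end{equation}
In that case $L-(2n-1)\gamma\leq|\nu|\leq U+\gamma$.
\end{enumerate}
\end{theorem}

This compares with the published statement as follows.
\begin{itemize}
\item The quantities $L$, $U$ and $\gamma$ are exactly those of \cite{BW}.
Part (i) needs neither $\delta<e$ nor $\tau\leq\tau_0$.
\item Part (i) alone gives the published theorem with $\tau_0$ replaced by an
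explicit $\tau_1>0$, and gives it for all eigenvalues at once
(Corollary~\ref{cor}). Part (ii) is needed only for $\tau>\tau_1$.
\item In (ii), admissibility cannot be weakened to $\tau\leq\tau_0$, even for
$\delta=0$ (Subsection~\ref{ex1}).
\item The exception \eqref{window} cannot be omitted, even if every $\tau>0$ is
admissible (Subsection~\ref{ex2}).
\end{itemize}

Estimating the eigenvalues of a matrix polynomial by the triangle inequality is
a standard technique, see Higham and Tisseur \cite{HT}. Like \cite{BW}, we treat
$\delta>0$ by the Bauer--Fike argument, which we write out. Since we enclose the
entire unperturbed spectrum, its valid direction suffices for (i). The factor
$2n-1$ in (ii) comes from the continuity argument of Ostrowski and Elsner, see
\cite[Chapter~IV]{SS}.

\subsection{Probabilistic results}
Let $G_n$ be an $n\times n$ complex Ginibre matrix, so that the real and
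imaginary parts of its entries are independent centered normal variables of
variance $1/(2n)$. Denote by $f(X)$ the least modulus of an eigenvalue of $X$.

\begin{theorem}\label{prob}
If $M,\Delta\in\Comp^{n,n}$ satisfy $\norm M,\norm{M+\Delta}\leq1$, then
\[
\big|\mathbb E f(M+\Delta+\tau G_n)-\mathbb E f(M+\tau G_n)\big|
\leq\frac{2n\norm\Delta}{\tau},\qquad\tau\in(0,1).
\]
\end{theorem}

Theorem~1.2 of \cite{BW} is this inequality with $2n$ replaced by some
$\alpha(n)$ such that $\lim\alpha(n)/n^{3/2}<7.82843$. For $\alpha(n)=2n$ the
limit is zero. The original proof first estimates
$\mathbb E\,\kappa_V(M+\tau G_n)$, using \cite{BKMS} and tail bounds for
$\norm{G_n}$. We neither need nor recover that intermediate estimate. We use the
classical formula for the derivative of a Gaussian average, familiar from
randomized smoothing in optimization \cite{NS}.

\subsection{Organization of the paper}
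Section~\ref{sec:det} proves Theorem~\ref{main} and draws its consequences.
Section~\ref{sec:prob} proves Theorem~\ref{prob}. Section~\ref{sec:ex} contains
the counterexamples, which the proofs do not use.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Theorem~\ref{main}: an auxiliary identity, proof, and a corollary}
\label{sec:det}

The Kronecker structure enters through a single equation. The vanishing of
$A_{22}$ in its proof was noted in \cite[Proposition~2.1]{BW}.

\begin{proposition}\label{prop}
Assume \eqref{H} and let $\tau>0$. For each eigenvalue $\mu$ of
$\lambda(E+\tau I)-A$ there is a unit vector $x\in\ran E$ with
\begin{equation}\label{quad}
Kx=\tau\mu^2(E_{11}+\tau I)x-\tau\mu A_{11}x.
\end{equation}
\end{proposition}

\begin{proof}
Every block at infinity has the form $\lambda N-I$ with
$N=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$, and
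$\ker N=\ran N$. Hence $A(\ker E)\subseteq\ran E$, that is, $A_{22}=0$. The
equations for an eigenvector $(x,y)$ are therefore
\[
A_{11}x+A_{12}y=\mu(E_{11}+\tau I)x,\qquad A_{21}x=\tau\mu y.
\]
If $x=0$, then both $E$ and $A$ annihilate $(0,y)$, contrary to regularity. So
we may take $\norm x=1$. Multiply the first equation by $\tau\mu$ and substitute
the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $F:=E+\tau I$. As $\smin(F+\Delta_E)\geq\tau-\delta>0$, the pencil
\eqref{pert} is regular and its eigenvalues are finite. We may assume that
$\gamma<\infty$.

(i) Let $t$ be the modulus of one of the eigenvalues $\mu_1,\dots,\mu_n$ of
$F^{-1}A$. Since $\norm{A_{11}}=\rho(\tau+e/2)$, the triangle inequality in
\eqref{quad} gives
\begin{align*}
\smin(K)&\leq\tau t^2(\norm{E_{11}}+\tau)+\tau t\rho(\tau+e/2),\\
\norm K&\geq\tau t^2(e+\tau)-\tau t\rho(\tau+e/2).
\end{align*}
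Using $e\leq\norm{E_{11}}$, we read off that
\begin{equation}\label{dich}
L\leq t\leq U\quad\text{if }t\geq\rho,\qquad\qquad
L^2\leq t\rho\quad\text{if }t<\rho.
\end{equation}
This proves \eqref{annulus} for $\delta=0$.

For $\delta>0$, let $\nu(F+\Delta_E)z=(A+\Delta_A)z$ with $\norm z=1$. Then
$|\nu|(\tau-\delta)\leq\norm A+\delta$, and so
\begin{equation}\label{res}
\norm{(F^{-1}A-\nu I)z}=\norm{F^{-1}(\nu\Delta_E-\Delta_A)z}
\leq\frac{\delta(1+|\nu|)}\tau
\leq\delta\,\frac{\tau+\norm A}{\tau(\tau-\delta)}.
\end{equation}
If $F^{-1}A=T\diag(\mu_i)T^{-1}$, the left side is at least
$\min_i|\mu_i-\nu|/(\norm T\norm{T^{-1}})$. Taking the infimum over $T$ yields
\begin{equation}\label{near}
\min_i|\mu_i-\nu|\leq\gamma,
\end{equation}
and \eqref{annulus} follows from the case $\delta=0$.

(ii) Admissibility and \eqref{dich} give $U>\rho$. Thus (i) contains the upper
bound in \eqref{BW}, and also the lower bound unless $0<L<\rho$. In this
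remaining case let $r(\theta)$, $0\leq\theta\leq1$, be the spectral radius of
$(F+\theta\Delta_E)^{-1}(A+\theta\Delta_A)$. By continuity, the range of $r$ is
an interval. By \eqref{near}, applied to $\theta\Delta_E$ and $\theta\Delta_A$,
it is covered by the $n$ intervals $[|\mu_i|-\gamma,|\mu_i|+\gamma]$. One of
these is centered at $r(0)>\rho$, so comparing lengths to the left of $r(0)$
gives
\[
r(1)\geq r(0)-(2n-1)\gamma>\rho-(2n-1)\gamma.
\]
The last number exceeds $L-(2n-1)\gamma$, and it is at least $L-\gamma$ unless
\eqref{window} holds.
\end{proof}

\begin{corollary}\label{cor}
Assume \eqref{H}. Put $\tau_1:=\infty$ if $A_{11}=0$, and otherwise
\[
\tau_1:=\frac{e^2\smin(K)}{6\norm{E_{11}}\norm{A_{11}}^2}
\quad\text{if }\smin(K)>0,\qquad
\tau_1:=\frac{e\norm K}{2\norm{A_{11}}^2}\quad\text{if }\smin(K)=0.
\]
Then $\tau_1>0$, and for $0\leq\delta<\tau\leq\tau_1$ every eigenvalue of
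\eqref{pert} satisfies \eqref{BW}.
\end{corollary}

\begin{proof}
Regularity and $A_{22}=0$ make $A_{12}$ injective and $A_{21}$ surjective, so
$K\neq0$ and $\tau_1>0$. We check that \eqref{annulus} coincides with
\eqref{BW}. This is clear if $A_{11}=0$, so let $A_{11}\neq0$. If $\smin(K)>0$,
then
\[
\tfrac32\norm{E_{11}}+2\tau\leq\frac{3\norm{E_{11}}}e(\tau+e/2)
\leq\frac{6\norm{E_{11}}}{e^2}(\tau+e/2)^2,
\]
whence $U^2\geq L^2\geq\rho^2\tau_1/\tau\geq\rho^2$. If $\smin(K)=0$, then $L=0$
and $U\geq2\norm{A_{11}}/e\geq\rho$.
\end{proof}

\begin{remark}
If $\Delta_E=0$, the left side of \eqref{res} is at most $\delta/\tau$, whether
or not $\delta<\tau$. The results above then hold for all $\delta\geq0$ with
$\gamma=\delta\,\kappa_V(F^{-1}A)/\tau$. This is the corrected form of
\cite[Corollary~2.2]{BW}.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{prob}}\label{sec:prob}

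We let $\Delta$ shift the probability density, so that no eigenvalue has to be
tracked.

\begin{proof}[Proof of Theorem~\ref{prob}]
For $\theta\in[0,1]$ put $M_\theta:=M+\theta\Delta$ and
$X_\theta:=M_\theta+\tau G_n$. By convexity, $\norm{M_\theta}\leq1$. The
function $f$ is continuous, and unitary triangularization shows that
$nf(X)^2\leq\norm X_F^2$. Hence
\[
\mathbb E f(X_\theta)^2\leq\tfrac1n\norm{M_\theta}_F^2+\tau^2\leq2.
\]
With a normalizing constant $c$ independent of $\theta$, we have
\[
\varphi(\theta):=\mathbb E f(X_\theta)
=c\int_{\Comp^{n,n}}f(X)\exp\Big(-\frac n{\tau^2}\norm{X-M_\theta}_F^2\Big)\,dX.
\]
Since $f$ grows at most linearly, we may differentiate under the integral sign:
\[
\varphi'(\theta)=\frac{2n}\tau\,
\mathbb E\big[f(X_\theta)\,\re\tr(\Delta^*G_n)\big].
\]
The variable $\re\tr(\Delta^*G_n)$ is centered, with variance
$\norm\Delta_F^2/(2n)\leq\norm\Delta^2/2$. The Cauchy--Schwarz inequality now
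gives $|\varphi'(\theta)|\leq2n\norm\Delta/\tau$, so the same bound holds for
$|\varphi(1)-\varphi(0)|$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Counterexamples}\label{sec:ex}

Both examples meet all the hypotheses of \cite[Theorem~1.1]{BW}, and in both no
eigenvalue satisfies \eqref{BW}. Multiplying $E,A,\Delta_E,\Delta_A,\delta,\tau$
by a common positive number changes neither the eigenvalues nor
$L,U,\rho,\gamma$, so the absolute size of $\tau$ in the examples is immaterial.

\subsection{An inadmissible value below \texorpdfstring{$\tau_0$}{tau0}}
\label{ex1}
Take
\[
E=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad
A=\begin{bmatrix}7&2\\2&0\end{bmatrix},\qquad\delta=0.
\]
Here $\det(\lambda E-A)=-4$ and $\dim\ker E=1$. The Kronecker form is thus a
single block of size two at infinity, and \eqref{H} holds. As $\tau\to\infty$,
we have $\tau\rho\to7$, while $\tau(E+\tau I)^{-1}A$ tends to $A$, whose
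spectral radius is $(7+\sqrt{65})/2>7$. So all large $\tau$ are admissible and
$\tau_0=\infty$.

For $\tau=1$, however, $\det(\lambda(E+I)-A)=(2\lambda+1)(\lambda-4)$. Neither
$1/2$ nor $4$ lies in $[L,U]=[\sqrt{8/7},\sqrt8\,]$.

\subsection{A pencil for which all values are admissible}\label{ex2}
An eigenvalue of a normal matrix can move by more than the norm of a
perturbation; see Kahan \cite{Kah} for the Hermitian case. We produce this
effect by a sequence of small rotations, an idea taken from Berg's gradual
exchange technique \cite{Berg}. Let $Z$ be the $8\times8$ cyclic shift, and put
\[
E=\begin{bmatrix}6I_8&0\\0&0\end{bmatrix},\qquad
A=\begin{bmatrix}5Z&6Z\\6Z&0\end{bmatrix}.
\]
The matrix $A$ is invertible, and
$A^{-1}E=\left[\begin{smallmatrix}0&0\\Z^{-1}&0\end{smallmatrix}\right]$ has
rank $8$ and square zero. Hence \eqref{H} holds, with
\[
e=6,\qquad L=\frac6{\sqrt{\tau(2\tau+9)}},\qquad\rho=\frac5{\tau+3}.
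\]

\emph{The unperturbed pencil.} For $F=E+\tau I$ we have
$F^{-1/2}AF^{-1/2}=S\otimes Z$, where $S$ is a real symmetric $2\times2$ matrix
with off-diagonal entry $6/\sqrt{\tau(\tau+6)}>\rho$. The matrix $S\otimes Z$ is
normal, so its spectral radius is at least this entry. It is similar to
$F^{-1}A$ by means of $F^{1/2}$. Therefore every $\tau>0$ is admissible, and
\[
\kappa_V(F^{-1}A)\leq\sqrt{1+6/\tau}.
\]

\emph{A nilpotent matrix near $A$.} The eigenvalues of
$\left[\begin{smallmatrix}5&6\\6&0\end{smallmatrix}\right]$ are $9$ and $-4$,
and conjugation by $\diag(1,-1,\dots,1,-1)$ takes $-Z$ to $Z$. So $A$ is
unitarily similar to $Z\otimes D$ with $D=\diag(9,4)$; in particular
$\norm A=9$. The block cyclic matrix $Z\otimes D$ has one copy of $D$ in each
block row and block column. Let $R$ be the plane rotation by $\pi/14$, and let
$P=\diag(9,0)$. Form a matrix $W$ by replacing seven copies of $D$ by
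$\frac{13}2R$ and the eighth by $P$. Since
\[
\norm{P-D}=4,\qquad
\norm{\tfrac{13}2R-D}\leq\tfrac{13}2\norm{R-I}+\tfrac52
\leq\tfrac{13\pi}{28}+\tfrac52<4,
\]
we have $\norm{W-Z\otimes D}=4$. The matrix $W^8$ is block diagonal, and its
blocks are multiples of $R^jPR^{7-j}$, $0\leq j\leq7$. These have square zero,
because $R^7$ is the rotation by $\pi/2$ and so $PR^7P=0$. Thus $W$ is
nilpotent. Undoing the unitary similarity, we obtain $\Delta_A$ of norm $4$ such
that $A+\Delta_A$ is nilpotent.

\emph{Failure of the bound.} Take $\Delta_E=3I-E$, which has norm $3$, and let
$\delta=4<e$ and $\tau=1000$. The pencil \eqref{pert} becomes
$1003\lambda I-(A+\Delta_A)$, and its only eigenvalue is $0$. But $L-\gamma>0$,
since
\[
\tau L=\frac6{\sqrt{2.009}}>4.2,\qquad
\tau\gamma\leq4\sqrt{1.006}\cdot\frac{1009}{996}<4.1.
\]

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

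Question (Q1) has a positive answer. The deterministic bounds come from taking
norms in \eqref{quad} and \eqref{res}, and the probabilistic bound from one
differentiation. The answer to (Q2) is negative. The square-root behavior on
which the method of \cite{BW} relies is nevertheless intact: inequality
\eqref{BW} holds for $\delta<\tau\leq\tau_1$, and for every admissible
$\tau>\delta$ outside the case \eqref{window}.

\end{document}
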